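\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\YB}{\mathrm{YB}}

\begin{document}

\title{Short proofs of coverage and adaptivity\\ for honest calibration bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probability predictions for a binary outcome can be checked with a confidence band for their calibration curve. Dimitriadis, D\"umbgen, Henzi, Puke and Ziegel built such a band from Clopper--Pearson bounds. They proved that it is valid in finite samples for every isotonic curve, lies inside the band of Yang and Barber, and adapts to local smoothness and variance. We give simpler, self-contained proofs of all three results. The main device is a Chernoff bound whose parameter is left free, so that the bound stays linear in the data. One then needs neither to locate the optimal window of the Yang--Barber band nor to invert a Kullback--Leibler divergence. The adaptivity result is obtained with explicit constants for finite samples.
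\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent Bernoulli variables attached to fixed points $x_1\le\dots\le x_n$, with means $p_i=p(x_i)$ for an unknown function $p\colon\real\to[0,1]$. If the $x_i$ are probability forecasts, then $p$ is their calibration curve, and a natural shape constraint is isotonicity,
\begin{equation}\label{eq:iso}
 p(x)\le p(y)\quad\text{whenever } x\le y .
\end{equation}
Fix $\alpha\in(0,1)$. A pair $(L,U)$ of functions computed from the data is an honest confidence band if, for every isotonic $p$,
\begin{equation}\label{eq:coverage}
 \Prob(L\le p\le U\text{ on }\real)\ge 1-\alpha .
\end{equation}

The main result of \citet{D2023} is that a certain explicit band is honest, is nested in the band of \citet{YB2019}, and is locally adaptive. These assertions are their Theorems 1, 2 and 3. We keep this numbering and prove all three in full, allowing ties among the $x_i$. Our tools are the union bound, Markov's inequality and Taylor's formula.

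The savings are as follows. First, the original proof of nesting locates the optimal window of the Yang--Barber band by a concavity argument, which is their Proposition B1. It then splits that window into level sets of the isotonic least squares fit and invokes a characterization of the fit. We handle an arbitrary window by one chain of three inequalities, displayed in \eqref{eq:chain}. Second, the original proof of adaptivity combines the Kullback--Leibler form of Hoeffding's inequality, an inversion inequality of \citet{Duembgen1998}, a further uniform deviation bound and Jensen's inequality, and it treats four cases in turn. We use the lemma that already gives nesting, together with the event that already gives coverage, and read off all four cases from one display. Third, coverage is derived directly from the definition of the Clopper--Pearson bounds, without appeal to their validity or monotonicity. This last saving is modest: the original argument is short, and we retain its Bonferroni step.

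We know of no simpler proofs in later work. The two closest papers follow the original route. \citet{Delong2025} extend the coverage theorem to exponential dispersion families by stochastic ordering, and their Gaussian version of the nesting theorem relies on the same Proposition B1. \citet{DL2022} prove analogues of Theorem~\ref{thm:rates}(i)--(iii) for quantile curves, case by case and with a separate uniform deviation bound.

The individual ingredients are known, and our contribution is the way they are combined. The coupling in Lemma~\ref{lem:block} is standard; see, e.g., \citet[Lemma 1]{DL2022}. Lemma~\ref{lem:linear} is the calculation of \citet{Chernoff1952} and \citet{Hoeffding1963}, stopped before the optimization. Linear bounds of this form are familiar in learning theory \citep{Thiemann2017}. The first-order condition for isotonic least squares is classical \citep{Barlow1972}, and \citet{Jordan2019} study the fit one threshold at a time, as we do. Controlling an upper confidence bound by the lower bound from the same window appears in \citet[proof of Theorem 3.3]{Duembgen2003}. Finally, \citet[Theorem 4]{YB2019} also derive several rates from a single inequality.

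\section{Construction of the band}

Write $F_{m,\xi}$ for the binomial distribution function with $m\ge1$ trials and success probability $\xi$. For $z\in\{0,\dots,m\}$ and $\eta\in(0,1)$, the bounds of \citet{CP1934} are
\begin{align*}
 u^\eta(z,m)&=\max\{\xi\in[0,1]\colon F_{m,\xi}(z)\ge\eta\},\\
 \ell^\eta(z,m)&=\min\{\xi\in[0,1]\colon F_{m,\xi}(z-1)\le1-\eta\}=1-u^\eta(m-z,m).
\end{align*}

A \emph{block} is a nonempty set of the form $B=\{i\colon x_i\in I\}$, where $I\subset\real$ is an interval. If the $x_i$ take $N$ distinct values, there are $(N^2+N)/2$ blocks. They correspond to the index pairs $\mathcal J$ of \citet{D2023}. We write $B\ge x$ if $x_i\ge x$ for all $i\in B$, and define $B\le x$ likewise. Put
\[
 Z_B=\sum_{i\in B}Y_i,\qquad u^\eta_B=u^\eta(Z_B,|B|),\qquad \ell^\eta_B=\ell^\eta(Z_B,|B|),
\]
and consider the event
\[
 \Omega_\eta=\Bigl\{u^\eta_B\ge\min_{i\in B}p_i\ \text{ and }\ \ell^\eta_B\le\max_{i\in B}p_i\ \text{ for all blocks }B\Bigr\}.
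\]
By Lemma~\ref{lem:block}, each of these $N^2+N$ inequalities fails with probability at most $\eta$. Hence, for any $p$,
\begin{equation}\label{eq:union}
 \Prob(\Omega_\eta)\ge1-(N^2+N)\eta .
\end{equation}
From now on let $\delta=\alpha/(N^2+N)$. If $p$ is isotonic and $\Omega_\delta$ occurs, then $p(x)\le\min_{i\in B}p_i\le u^\delta_B$ whenever $B\ge x$, and $p(x)\ge\max_{i\in B}p_i\ge\ell^\delta_B$ whenever $B\le x$. This proves the first theorem. Throughout, $\inf\emptyset=1$ and $\sup\emptyset=0$.

\begin{theorem}\label{thm:coverage}
Under \eqref{eq:iso}, the band
\[
 L^{\raw}(x)=\sup_{B\le x}\ell^\delta_B,\qquad U^{\raw}(x)=\inf_{B\ge x}u^\delta_B\qquad(x\in\real)
\]
has the coverage property \eqref{eq:coverage}.
\end{theorem}

\section{Relation to Yang and Barber (2019)}

Let $\hat p$ be any minimizer of $\sum_{i=1}^n\{Y_i-f(x_i)\}^2$ among isotonic functions $f\colon\real\to[0,1]$, and write $\hat p_i=\hat p(x_i)$. The non-crossing band widens the raw band just enough to contain $\hat p$:\footnote{The arXiv version of \citet{D2023} has $L^{\raw}$ inside the maximum, an evident misprint.}
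\[
 L^{\nc}=\min(L^{\raw},\hat p),\qquad U^{\nc}=\max(U^{\raw},\hat p).
\]
For binary data, the band of \citet{YB2019} takes the form
\begin{align*}
 L^{\YB}(x)&=\sup_{B\le x}\Biggl\{\frac1{|B|}\sum_{i\in B}\hat p_i-\sqrt{\frac{\log(1/\delta)}{2|B|}}\Biggr\},\\
 U^{\YB}(x)&=\inf_{B\ge x}\Biggl\{\frac1{|B|}\sum_{i\in B}\hat p_i+\sqrt{\frac{\log(1/\delta)}{2|B|}}\Biggr\}.
\end{align*}

\begin{theorem}\label{thm:nested}
Whatever the level $\alpha\in(0,1)$ and the observations in $\{0,1\}^n$,
\[
 L^{\YB}\le L^{\nc}\le L^{\raw}\quad\text{and}\quad U^{\raw}\le U^{\nc}\le U^{\YB}\quad\text{on }\real .
\]
\end{theorem}

The obstacle is that one band sums the $Y_i$ and the other the $\hat p_i$, and on a given block either sum may be the larger. Our proof moves to another block, on which the two sums are ordered. This is possible because Lemma~\ref{lem:linear} bounds $\sum_{i\in A}(c-Y_i)$, for a suitable threshold $c$, by one and the same number for all blocks $A\ge x$.

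\section{Theoretical properties of the band}

The design may now change with $n$, although the notation does not show this. Let $\rho_n=\log(n)/n$. We use the design condition of \citet{D2023}.

\begin{assumption}\label{ass:design}
There are numbers $a_o<b_o$, $C_1>0$, $C_2>0$ and $n_o$ such that for $n\ge n_o$, every interval in $[a_o,b_o]$ of length $h\ge C_2\rho_n$ contains $x_i$ for at least $C_1nh$ indices $i$.
\end{assumption}

\begin{theorem}\label{thm:rates}
Under Assumption~\ref{ass:design}, let $C=2+\max(C_2,6/C_1)$ and $n\ge\max(n_o,2/\alpha)$. Then (i)--(iii) hold on a single event of probability at least $1-2/n$, and (iv) holds as well.

\medskip\noindent
(i) If $p$ is constant on $[a_o,b_o]$, then
\begin{align*}
 U^{\raw}(x)&\le p(x)+C\sqrt{\rho_n/(b_o-x)}, && x\in[a_o,b_o),\\
 L^{\raw}(x)&\ge p(x)-C\sqrt{\rho_n/(x-a_o)}, && x\in(a_o,b_o].
\end{align*}
(ii) If $p$ has Lipschitz constant $M>0$ on $[a_o,b_o]$, then with $h_n=\rho_n^{1/3}M^{-2/3}$,
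\begin{align*}
 U^{\raw}(x)&\le p(x)+C(M\rho_n)^{1/3}, && x\in[a_o,b_o-h_n],\\
 L^{\raw}(x)&\ge p(x)-C(M\rho_n)^{1/3}, && x\in[a_o+h_n,b_o].
\end{align*}
(iii) If $p$ is isotonic and $x_o\in(a_o,b_o)$, then
\begin{align*}
 U^{\raw}(x)&\le p(x_o-)+C\sqrt{\rho_n/(x_o-x)}, && x\in[a_o,x_o),\\
 L^{\raw}(x)&\ge p(x_o+)-C\sqrt{\rho_n/(x-x_o)}, && x\in(x_o,b_o].
\end{align*}
(iv) If $p$ is isotonic, then
\begin{align*}
 \E\{U^{\raw}(x)\}&\le C\inf_{y\in(x,b_o]}\{p(y)+\rho_n/(y-x)\}, && x\in[a_o,b_o),\\
 \E\{1-L^{\raw}(x)\}&\le C\inf_{y\in[a_o,x)}\{1-p(y)+\rho_n/(x-y)\}, && x\in(a_o,b_o].
\end{align*}
\end{theorem}

This contains Theorem 3 of \citet{D2023}, for whom \eqref{eq:iso} is a standing assumption. There, $C$ is an unspecified function of $(C_1,C_2)$, parts (i)--(iii) hold with probability tending to one, and part (iv) holds for large $n$. They state (iii) at a jump of $p$, and (iv) when $p$ tends to $0$ at $a_o$ or to $1$ at $b_o$. These are the cases of interest, but neither their proof nor ours needs the restrictions.

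Part (iv) fails for the Yang--Barber band, as those authors expected. For $p\equiv0$ it would give $\E\{U^{\YB}(a_o)\}=O(\rho_n)$, whereas $U^{\YB}\ge\sqrt{\log(2)/(2n)}$ for all data.

\appendix
\section{Proofs and technical lemmas}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

Replacing $x_i$, $Y_i$, $p(x)$, $\hat p(x)$ by $-x_i$, $1-Y_i$, $1-p(-x)$, $1-\hat p(-x)$ turns $u^\eta_B$ into $1-\ell^\eta_B$. For each of the three bands it turns $U(x)$ into $1-L(-x)$. This reflection preserves isotonicity, the events $\Omega_\eta$ and, with the interval $[-b_o,-a_o]$, Assumption~\ref{ass:design}. We therefore only prove the statements about upper bounds.

\begin{lemma}\label{lem:block}
For any $p$, any block $B$ and any $\eta\in(0,1)$,
\[
 \Prob\Bigl(u^\eta_B<\min_{i\in B}p_i\Bigr)\le\eta,\qquad
 \Prob\Bigl(\ell^\eta_B>\max_{i\in B}p_i\Bigr)\le\eta .
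\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $m=|B|$ and $q=\min_{i\in B}p_i$. Take the largest $z\in\{0,\dots,m\}$ with $u^\eta(z,m)<q$; if there is none, the event is empty. Then
\[
 \Prob(u^\eta_B<q)\le\Prob(Z_B\le z)\le F_{m,q}(z)<\eta .
\]
For the second step, realize $Y_i$ as $1(V_i\le p_i)\ge1(V_i\le q)$, $i\in B$, with independent uniform variables $V_i$ on $[0,1]$. The third step holds because $q$ exceeds the maximum defining $u^\eta(z,m)$.
\end{proof}

Theorems~\ref{thm:nested} and \ref{thm:rates} both rest on the next inequality.

\begin{lemma}\label{lem:linear}
Let $u=u^\eta(z,m)$ and $\lambda=\log(1/\eta)$. For every $t>0$,
\begin{equation}\label{eq:linear}
 m\Bigl\{u-\frac t2\min\Bigl(u,\frac14\Bigr)\Bigr\}-z\le\frac\lambda t .
\end{equation}
In particular, the choices $t=\sqrt{8\lambda/m}$ and $t=1$ give
\begin{equation}\label{eq:two}
 u\le\frac zm+\sqrt{\frac\lambda{2m}},\qquad u\le\frac{2(z+\lambda)}m .
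\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $t\ge0$ let $\psi(t)=\log(1-u+ue^{-t})$. Then $\psi'=-w$ and $\psi''=w(1-w)$, where $w(t)=u/\{u+(1-u)e^t\}\in[0,u]$. So Taylor's formula gives $\psi(t)\le-tu+t^2\min(u,1/4)/2$. If $Z$ is binomial with parameters $m$ and $u$, then by the definition of $u$ and Markov's inequality,
\[
 e^{-\lambda}\le\Prob(Z\le z)\le\E\, e^{t(z-Z)}=e^{tz+m\psi(t)} .
\]
Take logarithms, insert the bound on $\psi(t)$ and divide by $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Fix $x$. If there is no block $B\ge x$, all three upper bounds equal $1$. Otherwise take any such $B$, and put
\[
 \lambda=\log(1/\delta),\qquad t=\sqrt{8\lambda/|B|},\qquad c=U^{\raw}(x)-t/8 .
\]
The set $A=\{i\colon x_i\ge x,\ \hat p_i<c\}$ is either empty or a block with $A\ge x$. The fitted values to its right are at least $c$, and $c<1$. Hence adding a small $\epsilon>0$ to the fitted values on $A$ gives another isotonic fit with values in $[0,1]$. This cannot reduce the sum of squares, so differentiating at $\epsilon=0$ shows that $Z_A\le\sum_{i\in A}\hat p_i$. Consequently,
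\begin{equation}\label{eq:chain}
 \sum_{i\in B}(c-\hat p_i)\ \le\ \sum_{i\in A}(c-\hat p_i)\ \le\ \sum_{i\in A}(c-Y_i)\ \le\ \frac\lambda t .
\end{equation}
The first step holds because $A$ collects exactly the positive terms with $x_i\ge x$. The last step is trivial for empty $A$, and otherwise follows from \eqref{eq:linear}, since $c\le u^\delta_A-t/8$. Dividing by $|B|$ yields
\[
 U^{\raw}(x)-\frac1{|B|}\sum_{i\in B}\hat p_i\le\frac t8+\frac\lambda{t|B|}=\sqrt{\frac\lambda{2|B|}} .
\]
As $B\ge x$ was arbitrary, $U^{\raw}(x)\le U^{\YB}(x)$. Also $\hat p(x)\le U^{\YB}(x)$ because $\hat p$ is isotonic, and $U^{\nc}$ is the maximum of $U^{\raw}$ and $\hat p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\kappa=\max(C_2,6/C_1)$ and $\eta=n^{-3}$. By \eqref{eq:union}, $\Prob(\Omega_\eta)\ge1-2/n$. Moreover, $\eta\le\alpha/(2n^2)\le\delta$, so $u^\delta_B\le u^\eta_B$ for all blocks. For $a_o\le x<y\le b_o$, put
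\[
 q=\sup_{x<s<y}p(s),\qquad r=\kappa\rho_n/(y-x).
\]
We claim that
\begin{equation}\label{eq:master}
 U^{\raw}(x)\le q+\sqrt r\ \text{ on }\Omega_\eta,\qquad \E\{U^{\raw}(x)\}\le2q+r .
\end{equation}
This is trivial if $r\ge1$. If $r<1$, then $y-x>C_2\rho_n$, so $B=\{i\colon x<x_i<y\}$ is a block of size $m\ge C_1n(y-x)\ge6\log(n)/r$. Thus $\log(1/\eta)/m\le r/2$. The first bound in \eqref{eq:two}, applied with $z=Z_B$ and with $z=m-Z_B$, gives
\[
 U^{\raw}(x)\le u^\eta_B\le Z_B/m+\sqrt r/2\le\ell^\eta_B+\sqrt r ,
\]
and $\ell^\eta_B\le q$ on $\Omega_\eta$. The second bound in \eqref{eq:two} gives $U^{\raw}(x)\le2Z_B/m+r$ for all data, and $\E(Z_B/m)\le q$. This proves \eqref{eq:master}.

It remains to choose $y$, noting that $C=2+\kappa\ge1+\sqrt\kappa$. For (i), take $y=b_o$, so that $q=p(x)$. For (ii), take $y=x+h_n$, so that $q\le p(x)+Mh_n$, and use $Mh_n=\sqrt{\rho_n/h_n}=(M\rho_n)^{1/3}$. For (iii), take $y=x_o$, so that $q=p(x_o-)$. For (iv), use $q\le p(y)$ in the second inequality of \eqref{eq:master} and take the infimum over $y$.
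\end{proof}

\end{document}
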